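# How Much Does Proximity-Net Prune? A Transition at Half Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mapper algorithm usually covers the image of a $k$-dimensional lens with a grid of cubes that overlap by a fraction $p\le 1/2$. Proximity-net thins this cover greedily, keeping the nearest cube of each point that is still uncovered. We determine how many cubes it keeps on uniform data in high dimension. At $p=1/2$, a point lies in $2^k$ cubes before pruning and, for dense samples, in only $k\log 2+O(1)$ cubes on average afterwards. At every fixed $p<1/2$, this multiplicity remains exponential for every subcover. For $p<1/2$ we also show that the fraction of cubes kept is asymptotic to the solution of an explicit differential equation. It exceeds the optimum by a factor $k^{\theta+o(1)}$, where the explicit exponent $\theta$ takes every value in $(0,1)$ as the sample size varies.

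## 1 Introduction

Mapper (Singh et al., 2007) summarizes a dataset by a graph built from an open cover of the image of a lens. With a $k$-dimensional lens, the standard cubical cover has up to $n^k$ elements, and a point can belong to $2^k$ of them. To control this growth, Simi (2025) introduced *proximity-net*, which repeatedly picks an uncovered point and keeps the grid cube with the nearest center.

That paper bounds the output on a dataset $Y$ by $3^k(2n(2-p)/p)^{\dim Y}$, where $\dim Y$ is the doubling dimension. When the data fill the lens space, this exceeds the total number of cubes. Two questions remain:

1. How many cubes does proximity-net keep on such data, and how does this depend on the overlap?
2. How far is its output from the smallest subcover?

One might expect a smaller overlap to give a cover with fewer intersections. The timings in the submitted version of Simi (2025) hint otherwise. At $k=5$, on all five datasets, raising $p$ from $1/4$ to $1/2$ makes proximity-net faster, although it makes the competing libraries slower or exhausts their memory.

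We know of no earlier answer to either question. Bulauan and Manzanares (2026) analyze range queries for the related greedy cover of Ball Mapper. As a hitting-set procedure, proximity-net on uniform data turns out to be the hypergraph form of the algorithm of Pitt (1985), whose general guarantee is the largest edge size, here $2^k$. Krapivsky (2022) studies related sequential covering processes, with exact results mainly in dimension one. Arpino et al. (2023) analyze maximum-degree greedy algorithms for random set systems with independent incidences, and Falgas-Ravry and Markström (2013) study intersections of random subcubes. The analysis of random greedy processes by Bennett and Bohman (2016) assumes bounded edge sizes and small codegrees. In our setting the edges are exponentially large, and two of them can share half their vertices.

In this work we answer both questions for uniform data processed in random order (Theorems 1–3). For example, with one sample point per grid cell on average, we obtain the following.

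| Overlap | Mean multiplicity before pruning | After proximity-net | Ratio to the smallest subcover |
|---|---|---|---|
| $p=1/4$ | $(4/3)^k$ | $c^{k+o(k)}$, with $c\approx1.21$ | $k^{\theta+o(1)}$, with $\theta\approx0.38$ |
| $p=1/2$ | $2^k$ | $k\log2+O(1)$ | $(1+o(1))k\log 2$, for even $n$ |

The theorems concern expected sizes on a periodic grid. They transfer to the usual box as $n\to\infty$ (Remark 1), and Proposition 1 gives a bound in the box for every $n$, $k$ and sample size.

## 2 Preliminaries

Logarithms are natural. Unless stated otherwise, limits are taken as $k\to\infty$, uniformly in $n\geq3$.

### 2.1 Proximity-Net on Uniform Data

We rescale the cover so that adjacent centers are at distance one.

**Definition 1.** Let $p\in(0,1/2]$, $q=p/(1-p)$ and $V=(\mathbb Z/n\mathbb Z)^k$. For a *vertex* $v\in V$, let $Q_v$ be the open cube of side $1+q$ centered at $v$ in the torus $(\mathbb R/n\mathbb Z)^k$.

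Sample points arrive as a Poisson process of unit rate per unit volume. The dataset $Y_t$ consists of the points that have arrived by time $t$, so $t$ is the mean number of points per grid cell. Choosing a uniformly random uncovered point at each step is equivalent in law to the following scan.

```
Algorithm 1  Proximity-net in random order
  S ← ∅
  for y in Y_t, in order of arrival do
      if y lies in no cube Q_v with v ∈ S then
          add to S the vertex nearest to y      ▷ y is a pivot
  return {Q_v : v ∈ S}
```

**Definition 2.** Let $n^k\rho(t)$ be the expected size of the output. Let $n^k\rho^*(t)$ be the expected minimum number of cubes $Q_v$ that cover $Y_t$. The *mean multiplicity* of a family of cubes is the average number of them containing a uniform point of the torus. For proximity-net its expectation is $(1+q)^k\rho(t)$.

**Remark 1.** For fixed $k$ and $t$, replacing the torus by a box with the same grid changes $\rho$ and $\rho^*$ by amounts that vanish as $n\to\infty$. For $\rho^*$, add all boundary cubes to a cover. For $\rho$, the selection of $v$ depends only on chains of sample points that start near $v$, have decreasing arrival times, and take steps of $L_\infty$-length at most 2. The expected number of such chains of length $m$ is at most $(4^kt)^m/m!$, so they rarely reach a distant boundary.

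### 2.2 Faces and Selection Rates

**Definition 3.** A *$j$-face* is a subset of $V$ that is a product of $j$ pairs $\{i,i+1\}$ and $k-j$ singletons. It is *free* if none of its vertices has been selected. We write $u_j(t)$ for the probability that a given $j$-face is free at time $t$.

For almost every $y$, the set $\{v:y\in Q_v\}$ is a face. We call its dimension the *type* of $y$. The point is uncovered exactly when its face is free.

Let $y$ be uniform among the points whose nearest vertex is $v$. Then $y$ has type $j$ with probability
$$\pi_j=\binom kjq^j(1-q)^{k-j},$$
and, given its type, its face is uniform among the $j$-faces through $v$. Let $g_j(v)$ be the fraction of these faces that are free. The selected set is therefore a finite Markov chain in which $v$ is added at rate
$$f(v)=\sum_j\pi_jg_j(v).$$
In particular $\rho'=\sum_j\pi_ju_j$. The number of points of type $j$ in a given cube is Poisson with mean
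$$d_j=d_j(t)=2^j\pi_jt.$$

The process is invariant under the symmetries of the grid. If $\phi(F)$ and $\psi(v)$ are random quantities defined equivariantly on $j$-faces and vertices, double counting gives
$$\mathbb E\Big[\phi(F)\sum_{v\in F}\psi(v)\Big]=2^j\,\mathbb E\Big[\psi(v)\operatorname*{avg}_{F\ni v}\phi(F)\Big].\tag{1}$$

The first lemma is a version of the averaging argument for greedy covers (Lovász, 1975).

**Lemma 1.** *We have $u_j\le1/(1+d_j)$. The expected number of pivots of type $j$ per vertex is at most $2^{-j}\log(1+d_j)$. Both bounds remain true if all points of some other types are discarded.*

*Proof.* By (1) and Cauchy–Schwarz,
$$-u_j'=2^j\,\mathbb E[g_j(v)f(v)]\ge2^j\pi_j\,\mathbb E[g_j(v)^2]\ge2^j\pi_ju_j^2.$$
Thus $(1/u_j)'\geq2^j\pi_j$, which gives the first bound. The expected number of pivots per vertex is $\pi_j\int_0^tu_j$, which gives the second. We used only the term of type $j$ in $f$. □

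For $m\le k$ and $S\subseteq V$, put
$$X^m_v(t)=\int_0^t\sum_{j\le m}\pi_jg_j(v)\,ds,\qquad X^m_S=\sum_{v\in S}X_v^m.$$
We omit the superscript when $m=k$. Note that $\mathbb EX_v=\rho$. The second lemma is the standard exponential martingale of a counting process.

**Lemma 2.** *Let $L_S=\exp(X^m_S)$ if no pivot of type at most $m$ has selected a vertex of $S$, and let $L_S=0$ otherwise. Then $\mathbb EL_S=1$ at all times.*

*Proof.* While $L_S$ is positive, its logarithmic derivative equals the rate at which it jumps to zero. It is bounded on bounded time intervals, so it is a martingale. □

## 3 Pruning in Higher Dimensions

### 3.1 Cardinality at Half Overlap

When $p=1/2$, every point has type $k$, and the expected mean multiplicity is $2^k\rho$. We determine it up to an additive constant for all sample sizes.

**Theorem 1.** *Let $p=1/2$. For all sufficiently large $k$, all $n\geq3$ and all $t>0$,*
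$$-3\le 2^k\rho(t)-\log\big(1+2^k\min(t,1)\big)\le1.$$
*The upper bound holds for every $k$.*

*Proof.* Write $D=2^k$ and $u=u_k$. All faces in this proof are $k$-faces, and there are $n^k$ of them. Lemma 1 gives $D\rho(t)\le\log(1+Dt)$. Each pivot after time 1 has a different face, which was free at time 1. Hence $\rho(t)-\rho(1)\le u(1)\le1/D$, and the upper bound follows.

For the lower bound we show that the use of Cauchy–Schwarz in Lemma 1 loses little. Define
$$\kappa(F,F')=\frac{|F\cap F'|}D,\qquad a(F)=\sum_{F'\text{ free}}\kappa(F,F'),\qquad b(F)=\sum_{F'\text{ free}}\kappa(F,F')^{3/2}.$$
Then $a(F)=\sum_{v\in F}f(v)$ is the rate at which a free face $F$ is hit. Let $\langle\cdot\rangle$ denote expectation conditioned on $F$ being free, and set
$$A=\langle a\rangle\geq1,\qquad R=\frac{\mathbb E f(v)^2}{u^2}.$$
We have $R(0)=1$ and $u'=-uA$. Identity (1) gives $R=A/(Du)$, so
$$\frac1{u(t)}=1+D\int_0^tR.\tag{2}$$

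*Step 1: a differential inequality.* Let $W=\sum_{F,F'\text{ free}}\kappa(F,F')$, so that $\mathbb EW=n^kuA$. Selecting $v$ changes $W$ by
$$-2\sum_{F\ni v}a(F)+\sum_{F,F'\ni v}\kappa(F,F').$$
Here and in the rest of this step, sums run over free faces. Multiplying by $f(v)$ and summing over $v$, we find that $W$ has drift
$$-2\sum_Fa(F)^2+\sum_{F,F',F''}\kappa(F,F')\frac{|F\cap F'\cap F''|}{D}.$$

If three faces share a vertex, then in each coordinate their factors take at most two values. Comparing coordinates one at a time gives
$$|F\cap F'\cap F''|/D\le\sqrt{\kappa(F,F')\,\kappa(F,F'')\,\kappa(F',F'')}.$$
By Cauchy–Schwarz in $F''$ and then the arithmetic–geometric mean inequality, the triple sum is at most
$$\sum_{F,F'}\kappa(F,F')^{3/2}\sqrt{a(F)a(F')}\le\sum_Fa(F)b(F).$$
Thus $(uA)'\le u(\langle ab\rangle-2\langle a^2\rangle)$. Since $R=uA/(Du^2)$, this reads
$$A(\log R)'\le\langle ab\rangle-2\big(\langle a^2\rangle-A^2\big).$$
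Consequently, for any $K$ and any $0\le\varepsilon\le2$,
$$\langle ab\rangle\le KA+\varepsilon\langle a^2\rangle\quad\Longrightarrow\quad(\log R)'\le K+\varepsilon A.\tag{3}$$

At most $K_m=(2k+1)^m$ faces $F'$, including $F$, satisfy $\kappa(F,F')\geq2^{-m}$. Let $N_m$ count the free ones other than $F$. Then
$$b\le1+N_m+2^{-m/2}a\le K_m+2^{-m/2}a.\tag{4}$$
Let $T\le1$ be maximal such that $R\le e^3$ on $[0,T]$. On this interval, (2) gives $1/u\le1+e^3D$. Hence $\int_0^tA=\log(1/u)\le k$ for large $k$.

*Step 2: early times.* Put $t_0=2^{-k/10}$, $m=\lfloor k^{3/4}\rfloor$ and $\delta=2^{-m/6}$. Up to time $\min(t_0,T)$, (3) and (4) give
$$\log R\le K_mt_0+k2^{-m/2}.$$
Since $K_m=e^{o(k)}$, we get $R\le1+\delta^2$ there. In particular $T>t_0$.

Let $\lambda=D\rho(t_0)$. By (2), $\lambda\geq0.89\,k\log2$ for large $k$. Set $\Delta_v=|X_v(t_0)-\rho(t_0)|$. Minkowski's inequality gives
$$\|\Delta_v\|_2\le\int_0^{t_0}u\sqrt{R-1}\le\delta\lambda/D.$$

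*Step 3: pairs of free faces.* Let $t\in[t_0,T]$ and $F\neq F'$. Since $|F\cup F'|\geq3D/2$, either
$$X_{F\cup F'}(t_0)\geq1.2\lambda\qquad\text{or}\qquad\sum_{v\in F}\Delta_v+\sum_{v\in F'}\Delta_v\geq0.3\lambda.$$
We apply Markov's inequality in both cases, using Lemma 2 at time $t_0$ in the first and (1) in the second. With $f$, $R$ and $u$ evaluated at time $t$,
$$\begin{aligned}\mathbb P(F,F'\text{ free at time }t)&\le e^{-1.2\lambda}+\frac{2D}{0.3\lambda}\mathbb E[f(v)\Delta_v]\\&\le2^{-1.06k}+7\sqrt R\,\delta u\le40\,\delta u.\end{aligned}$$

*Step 4: late times.* Put $\ell=\lfloor\sqrt k\rfloor$ and $\varepsilon=2^{-\ell/2}$. On $[t_0,T]$, Step 3 gives $\langle N_\ell^2\rangle\le40K_\ell^2\delta\le\varepsilon$ for large $k$. Using (4) and $aN_\ell\le\varepsilon a^2+N_\ell^2/\varepsilon$, we obtain
$$\langle ab\rangle\le A+1+2\varepsilon\langle a^2\rangle\le2A+2\varepsilon\langle a^2\rangle.$$
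By (3) and Step 2, throughout $[0,T]$,
$$\log R(t)\le\delta^2+2t+2\varepsilon k\le2t+k^{-2}<3.$$
Therefore $T=1$. For $s\le1$, (2) now gives $u(s)\geq(1-2s-k^{-2})/(1+Ds)$. Integrating yields $D\rho(t)\geq\log(1+Dt)-3$ for $t\le1$. The case $t>1$ follows because $\rho$ is increasing. □

The upper bound has a counterpart that includes the boundary.

**Proposition 1.** *Cover $[0,n]^k$ by the standard cubical cover with $n\geq2$ intervals and overlap $1/2$. On any number of independent uniform points, proximity-net in random order keeps at most $(2+k\log2)(n/2+2)^k$ cubes in expectation.*

*Proof.* Continue sampling forever, which can only add cubes. The face of a point has a singleton factor exactly in the coordinates within $1/2$ of the boundary. Group the faces by their singleton factors. There are $\binom kj2^{k-j}$ groups of $j$-faces. Each consists of at most $n^j$ equally likely faces on $n^j$ vertices, and a pivot selects a uniform vertex of its face.

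Suppose a group has $x$ free faces, of which $x_v$ contain $v$. A pivot in this group hits on average $\sum x_v^2/\sum x_v\geq(2/n)^jx$ of them. After $\lceil(n/2)^jj\log2\rceil$ such pivots, at most $(n/2)^j$ free faces remain in expectation, and each later pivot uses one. The group thus contributes at most $(2+j\log 2)(n/2)^j$ cubes. Summing over groups proves the claim. □

### 3.2 Cardinality below Half Overlap

Fix $p<1/2$, so that $q<1$, and let $t=e^{\alpha k}$ with $\alpha$ fixed. Points of different types now compete.

**Definition 4.** Let $\alpha_-=-q\log2$ and $\alpha_+=-\log(1-q)$. For $\alpha\in(\alpha_-,\alpha_+)$, define $\beta\in(0,q)$ and $\Gamma>2$ by
$$\beta\log\frac\beta{2q}+(1-\beta)\log\frac{1-\beta}{1-q}=\alpha,\qquad\Gamma=\frac{2q(1-\beta)}{(1-q)\beta}.$$
The first expression decreases strictly from $\alpha_+$ to $\alpha_-$ on $[0,q]$, so $\beta$ is well defined.

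**Theorem 2.** *If $\alpha<\alpha_-$, then $\rho(t)\sim t$. If $\alpha>\alpha_+$, then $\rho(t)\to1$. If $\alpha_-<\alpha<\alpha_+$, then*
$$\rho(t)\sim r(t)=2^{-\beta k+o(k)},$$
*where $r$ solves*
$$r'=\sum_{j=0}^k\pi_j\,e^{-2^jr},\qquad r(0)=0.$$

*Proof.* We always have $\rho(t)\le t$ and $u_j\geq1-2^j\rho$. If $\alpha<\alpha_-$ and $\varepsilon$ is small, then $u_j\to1$ on $[0,t]$, uniformly for $j\le(q+\varepsilon)k$. These types have total probability $1-o(1)$, so $\rho(t)\sim t$. If $\alpha>\alpha_+$, then $t\pi_0\to\infty$. A point of type 0 lies in only one cube, so
$$\rho(t)\geq\rho^*(t)\geq1-e^{-t\pi_0}\to1.\tag{5}$$

Now let $\alpha_-<\alpha<\alpha_+$. Write $d_j=d_j(t)$, let $j_0$ be the least $j$ with $d_j\geq1$, and put $\omega=2^{-j_0}$. Stirling's formula gives $j_0/k\to\beta$. The ratio
$$\frac{d_{j+1}}{d_j}=\frac{2q(k-j)}{(1-q)(j+1)}$$
decreases in $j$, and tends to $\Gamma$ when $j=j_0+o(k)$. Fix $2<\Gamma_1<\Gamma<\Gamma_2$. For large $k$,
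$$d_{j_0-i}\le\Gamma_1^{1-i}\quad(i\geq1),\qquad d_{j_0+i}\le\Gamma_2^{i+1}\quad(i\geq0).\tag{6}$$
Also $d_{j_0+i}=\Theta(1)$ for every fixed $i\in\mathbb Z$. By Lemma 1 and (6), $\rho(t)=O(\omega)$. Moreover,
$$\sum_{|j-j_0|>M}2^{-j}\log(1+d_j)\le\eta_M\,\omega.\tag{7}$$
Here and below, $\eta_M$ denotes a quantity independent of $k$ that tends to zero as $M\to\infty$.

For $s\le t$, put $z_j=2^j\rho(s)$ and $e_j=u_j(s)-e^{-z_j}$. We first bound $e_j$ from below, and then use a variance identity to bound it from above.

*Step 1: for fixed $i$ and $j=j_0+i$, we have $e_j\geq-o(1)$ uniformly in $s\le t$.*

Fix $M$ and apply Lemma 2 with $m=j_0+M$. Deterministically,
$$X_v^m\le B:=\sum_{l\le m}2^{-l}d_l,$$
and (6) gives $2^jB=O_{M,i}(1)$. For $j$-faces $F$ and $F'$, we have $L_FL_{F'}=L_{F\cup F'}\exp(X^m_{F\cap F'})$. Therefore
$$\mathbb E[L_FL_{F'}]\le e^{B|F\cap F'|}\le1+O_{M,i}\big(2^{-j}|F\cap F'|\big).$$

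Take two independent uniform $j$-faces through $v$. In each direction that both use, they extend to the same side of $v$ with probability $1/2$, independently. Their intersection thus has mean size at most $(3/2)^j$. It follows that $\bar L_v=\operatorname{avg}_{F\ni v}L_F$ has mean 1 and variance $O_{M,i}((3/4)^j)$. By (1),
$$\mathbb E[L_FX^m_F]=2^j\,\mathbb E[X_v^m\bar L_v]\le z_j+2^jB\,\mathbb E|\bar L_v-1|=z_j+o(1).$$

The probability that no pivot of type at most $m$ has selected a vertex of $F$ is $\mathbb E[L_Fe^{-X^m_F}]$. By Jensen's inequality for the probability measure $L_F\,d\mathbb P$, it is at least $e^{-z_j}-o(1)$. By Lemma 1 and (7), pivots of larger type select a vertex of $F$ with probability at most $2^i\eta_M$. Letting $k\to\infty$ and then $M\to\infty$ proves the claim.

*Step 2: for fixed $i$, we have $t^{-1}\int_0^t|e_{j_0+i}|\to0$.*

For a $j$-face $F$, let $c_j=\mathbb E[(X_F-z_j)\mathbf 1_{F\text{ free}}]$. By (1),
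$$0\le\tfrac12\operatorname{Var}X_v(t)=\int_0^t\mathbb E[(X_v-\rho)f(v)]=\sum_j\pi_j2^{-j}\int_0^tc_j.\tag{8}$$
Lemma 2 says that $\mathbb E[e^{X_F}\mathbf 1_{F\text{ free}}]=1$. Together with $x\le e^x-1$, this gives $c_j\le-e_j$.

For $j<j_0-M$, we use $u_j\geq1-z_j$ to get $c_j\le z_j^2/2$. The corresponding term of (8) is at most $O(d_j\omega^2)$.

For $j>j_0+M$, Jensen's inequality conditioned on $F$ being free gives $c_j\le u_j\log(1/u_j)$. The function $x\log(e/x)$ increases on $(0,1]$, so Lemma 1 yields
$$c_j\le\frac{1+\log(1+d_j)}{1+2^j\pi_js}.$$
The corresponding term of (8) is at most $4^{-j}(1+\log(1+d_j))^2$.

By (6), these two ranges contribute at most $\eta_M\omega^2$ in total. Dividing (8) by $\omega^2$, we conclude that
$$\sum_{|i|\le M}4^{-i}d_{j_0+i}\cdot\frac1t\int_0^te_{j_0+i}\le\eta_M.$$
Step 1 gives $|e_{j_0+i}|\le e_{j_0+i}+o(1)$ in every term. The claim follows on letting $k\to\infty$ and then $M\to\infty$.

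*Step 3: comparison with $r$.* The functions $w_j=e^{-2^jr}$ satisfy $w_j'\le-2^j\pi_jw_j^2$. As in Lemma 1, this implies $\pi_j\int_0^tw_j\le2^{-j}\log(1+d_j)$. Each map $x\mapsto e^{-2^jx}$ is decreasing, so almost everywhere
$$|\rho-r|'\le\sum_{|j-j_0|\le M}\pi_j|e_j|+\sum_{|j-j_0|>M}\pi_j(u_j+w_j).$$
Integrating and using Step 2 and (7) gives $|\rho(t)-r(t)|=o(\omega)$. Finally, $r'\geq\pi_{j_0}e^{-r/\omega}$ gives $r(t)\geq\omega\log(1+d_{j_0})\geq\omega\log2$. Hence
$$\rho(t)\sim r(t)=\Theta(\omega),\tag{9}$$
which completes the proof. □

### 3.3 Comparison with the Smallest Subcover

By (9), the size of proximity-net is set by the first type with about one point per cube. We will see that the optimum is set by the first type with about $k$ points per cube. The gap between these two types determines the approximation ratio.

**Theorem 3.** *Fix $p<1/2$ and let $t=e^{\alpha k}$. If $\alpha_-<\alpha<\alpha_+$, then*
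$$\frac{\rho(t)}{\rho^*(t)}=k^{\theta+o(1)},\qquad\theta=\frac{\log2}{\log\Gamma}.$$
*The ratio is bounded if $\alpha<\alpha_-$, and tends to 1 if $\alpha>\alpha_+$.*

*If instead $p=1/2$, $n$ is even and $2^kt/k\to\infty$, then $\rho^*(t)\sim2^{-k}$.*

*Proof.* Step 1 refines the maximum-degree bound for hitting sets. The role of unusually large degrees in sparse instances also appears in Arpino et al. (2023).

*Step 1: a counting bound.* Fix a set $J$ of types. Let $\xi_v$ count the points of these types in $Q_v$. It is Poisson with mean $\sum_{j\in J}d_j$. If the cubes indexed by $S$ cover $Y_t$, then for any $H>0$ the total number of these points is at most $H|S|+\sum_{v\in V}(\xi_v-H)_+$. Hence
$$H\rho^*(t)\geq\sum_{j\in J}2^{-j}d_j-\mathbb E(\xi_v-H)_+.\tag{10}$$

For $p=1/2$, take $J=\{k\}$ and $H=(1+\varepsilon)d_k$, with $0<\varepsilon<1$ fixed. The last term of (10) is at most
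$$\varepsilon^{-1}\mathbb Ee^{\varepsilon(\xi_v-H)}\le\varepsilon^{-1}e^{-\varepsilon^2d_k/4}=o(2^{-k}).$$
As $\varepsilon$ is arbitrary, $\rho^*\geq(1-o(1))2^{-k}$. The vertices with all coordinates even meet every $k$-face, so $\rho^*\le2^{-k}$.

Now let $p<1/2$. The case $\alpha>\alpha_+$ is (5). For $\alpha<\alpha_-$, take $J=\{j\le(q+\varepsilon)k\}$ with $\varepsilon$ small. The sum in (10) is $(1-o(1))t$, and $\mathbb E\xi_v\le e^{-ck}$ for some $c>0$. For a large fixed integer $H$, the factorial moment bound gives $\mathbb E(\xi_v-H)_+\le(\mathbb E\xi_v)^{H+1}=o(t)$. Thus $\rho^*=\Omega(t)$.

It remains to treat $\alpha_-<\alpha<\alpha_+$. Put $h=\lfloor k/\log^2k\rfloor$, and let $j_1+1$ be the least $j$ with $d_j>h$. Then $d_{j_1}=\Theta(h)$ and $j_1-j_0\sim\log k/\log\Gamma$, so
$$2^{-j_1}=\omega\,k^{-\theta+o(1)}.\tag{11}$$
Apply (10) with $J=\{j_1\}$ and $H=k$. Its last term is at most $e^{2h-k}=o(2^{-k})$. Therefore $\rho^*=\Omega(2^{-j_1}/\log^2k)$.

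*Step 2: covering one type efficiently.* Fix a constant $C$, and let $j_0-C\log k\le j\le j_1$. Then $d=d_j$ satisfies $k^{-O(1)}\le d\le h$, and hence
$$\tau:=e^{-d}d^h/h!\geq e^{-h}(d/h)^h=e^{-o(k)}.$$
Call a cube *rich* if it contains exactly $h+1$ points of type $j$. This has probability $\tau d/(h+1)$. Keep each rich cube independently with probability $4\log k/(2^j\tau)$, which is less than 1 for large $k$. The expected number kept per vertex is $O(2^{-j}d\log k/h)$.

Consider a sample point of type $j$, with face $F$. By the Mecke formula (Last and Penrose, 2017), when we compute expected sums over sample points, the other points may be treated as an independent copy of the Poisson process. The number $G$ of rich cubes containing our point therefore has mean $2^j\tau$.

Suppose $v,w\in F$ differ in $l$ coordinates. A uniform $j$-face through $v$ contains $w$ with probability at most $2^{-l}$. So the number $\zeta$ of other points of type $j$ in $Q_v\cap Q_w$ has mean at most $d2^{-l}$. Given $\zeta$, the events that $Q_v$ and $Q_w$ are rich are independent. Their conditional probabilities are functions of $\zeta$ with values in $[0,1]$, so each has variance at most $\mathbb P(\zeta\neq0)$. The covariance of the two events is thus at most $d2^{-l}$.

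Summing over $v$ and $w$ gives $\operatorname{Var}G\le d\,3^j$. By Chebyshev's inequality,
$$\mathbb P(G<2^{j-1}\tau)\le4d(3/4)^j\tau^{-2}=e^{-\Omega(k)}.$$
If $G\geq2^{j-1}\tau$, the point is missed with probability at most $k^{-2}$. Give each missed point its own cube. We have then covered all points of type $j$ at expected cost $O(2^{-j}d_j\log k/h)$ per vertex.

*Step 3: covering all types.* In the range of Step 2, the numbers $2^{-j}d_j$ grow geometrically because $\Gamma>2$. This range therefore costs $O(2^{-j_1}\log k)$ in total.

Give each point of type less than $j_0-C\log k$ its own cube. By (6), this costs at most $\omega/k\le2^{-j_1}$ when $C$ is large enough. Cover the points of type greater than $j_1$ by running proximity-net on them alone. By Lemma 1 and (6), this costs $O(2^{-j_1}\log k)$.

Thus $\rho^*=2^{-j_1}k^{o(1)}$, and the theorem follows from (9) and (11). □

**Remark 2.** The exponent of the approximation ratio jumps from 0 to 1 as $\alpha$ crosses $\alpha_-$. It then decreases continuously to 0 at $\alpha_+$. We do not treat the two critical values themselves.

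Finally, the theorems single out one overlap in $(0,1/2]$.

**Corollary 1.** *At $p=1/2$, the expected mean multiplicity of proximity-net is at most $k\log2+2$ for every sample size. Fix instead $p<1/2$ and $\alpha>\alpha_-$, and let $t\geq e^{\alpha k}$. For large $k$, every rule for choosing a subcover of $Y_t$ has expected mean multiplicity at least $\big((1+q)2^{-q}\big)^k$, which grows exponentially.*

*Proof.* The first claim follows from Theorem 1. For the second, $\rho^*$ increases with $t$, so we may assume that $t=e^{\alpha k}$ with $\alpha<\alpha_+$. Theorems 2 and 3 give $\rho^*=2^{-\beta k+o(k)}$ with $\beta<q$. Every rule has expected mean multiplicity at least $(1+q)^k\rho^*$, and $1+q>2^q$ for $0<q<1$. □
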